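# Two-Site Approximate Matrix Multiplication over Sliding Windows with Dimension-Free Communication

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The space-optimal algorithms for approximate matrix multiplication (AMM) must see each column of $X$ together with the matching column of $Y$. We study the case where the two matrices are observed at different sites. The sites share random coins, and each must produce one factor of a sketch that satisfies $\|XY^T-AB^T\|_2\le\varepsilon\|X\|_F\|Y\|_F$ with constant probability.

For arbitrary real matrices, we show that $O(1/\varepsilon^2)$ **bits** of communication give factors with $O(1/\varepsilon)$ columns. This is the cost of estimating one inner product. It involves no dimension and no logarithm, and it is optimal for worst-case dimensions.

We then maintain such a sketch, with $O(\varepsilon^{-1}\log\frac1\varepsilon)$ columns, over a sliding window of length $N$. The stream is fixed in advance and its squared column norms lie in $[1,R]$. The protocol exchanges $O(R/\varepsilon^2)$ bits per $N$ steps, and a site of dimension $m$ stores $O((m/\varepsilon+\varepsilon^{-2}\log\frac1\varepsilon)\log 2R)$ words.

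Finally, we prove a matching lower bound for $N\ge R/\varepsilon^2$. Unless a site stores $\Omega(m/\varepsilon^2)$ bits, $\Omega(R/\varepsilon^2)$ bits per $N$ steps are necessary, and $\Omega(mR/\varepsilon^2)$ are necessary if that site only sends.

**KEYWORDS:** Streaming data, Sliding window, Approximate matrix multiplication, Communication complexity

## 1 INTRODUCTION

The product $XY^T$ of two data matrices records how two views of the same events are correlated. Yao et al. [1] began the study of this product over sliding windows, with the correlation between recent searches and ad clicks as a motivating example. Later algorithms [3, 4] reduced the space to $O((m_x+m_y)\varepsilon^{-1}\log 2R)$ words, where $m_x$ and $m_y$ are the two dimensions. Random sampling needs $1/\varepsilon^2$ columns, so the advantage of these algorithms is their linear dependence on $1/\varepsilon$.

That advantage comes from Co-occurring Directions (COD) [2], which compresses the two matrices jointly. But the two views often arise in different places: one service logs the searches and another logs the clicks. The known options are then costly. If each site compresses alone, it stores about $1/\varepsilon^2$ columns. If one site forwards a sample to the other, it transmits about $1/\varepsilon^2$ columns per window. Thus a term of order (dimension)$/\varepsilon^2$ appears either in the memory or in the communication.

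We show that this term can be removed from both. A constant number of bits per sampled column lets the two sites reach the accuracy of COD in essentially the space of COD. Each site keeps its own factor, so no long vector is ever transmitted. Table 1 compares the options.

| Method | Exchanged per $N$ steps | Words of memory |
|---|---|---|
| Forward one stream, then run [3, 4] | $O(N\min(m_x,m_y))$ words | $O(m/\varepsilon)$ |
| Forward a sample [7], then run [3, 4] | $O(\min(m_x,m_y)/\varepsilon^2)$ words | $O(m/\varepsilon)$ |
| Separate coordinated samples [9] | none | $O(m/\varepsilon^2)$ |
| **Theorem 2** | $O(1/\varepsilon^2)$ **bits** | $O(m/\varepsilon+\varepsilon^{-2}\log\frac1\varepsilon)$ |

*Table 1: Two-site AMM for unit columns and constant success probability, with $m=m_x+m_y$.*

Our protocols use shared random coins and inputs that do not depend on those coins. Our contributions are as follows.

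- **A matrix product costs as much as an inner product.** One simultaneous exchange of $O(1/\varepsilon^2)$ bits gives factors with $O(1/\varepsilon)$ columns (Theorem 1). When $m_x\ge1/(4\varepsilon^2)$, this is optimal up to a constant (Theorem 3).
- **The same cost is attainable in one pass over sliding windows.** With squared column norms in $[1,R]$, the cost is $O(R/\varepsilon^2)$ bits per $N$ steps. The memory has the same order as in [3, 4] once both dimensions are at least $\varepsilon^{-1}\log\frac1\varepsilon$ (Theorem 2).
- **This window cost is optimal.** For $N\ge R/\varepsilon^2$, we prove a trade-off between memory and the communication in each direction (Theorem 4). The factor $R$ in the space bound of DI-COD [1] turned out to be avoidable. In two-site communication it is unavoidable unless the memory grows to order $m_x/\varepsilon^2$ bits.

**Paper Organization.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the two protocols, Section 5 the lower bounds, and Section 6 concludes. The proofs are in the appendices. The paper is theoretical, and we have not optimized constants.

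## 2 RELATED WORKS

### 2.1 Approximate Matrix Multiplication

Sampling [7] and random projection [8] attain our error bound with $O(1/\varepsilon^2)$ columns. Daliri et al. [9] showed that the two matrices can be sampled separately using shared coins. COD [2] extends Frequent Directions (FD) [10] and needs only $O(1/\varepsilon)$ columns, but it needs both matrices in one place. Ordentlich and Polyanskiy [11] study separate quantization of the two matrices under Frobenius error.

### 2.2 Sliding Window Algorithms

Yao et al. [1] combined COD with exponential histograms [12] and dyadic intervals. The bounds of [3, 4] use time-stamped snapshots, following Lee and Ting [13] and Yin et al. [5]. AeroSketch [6] speeds up the updates. Distributed versions [6, 14, 15] assign different *events* to different sites. There every site sees whole columns, and the messages are vectors of full dimension.

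### 2.3 Features Split across Sites

Estimating one inner product takes $\Theta(1/\varepsilon^2)$ bits [16, 17]. Woodruff and Zhang [18] study norms and other statistics of a product whose factors are held by two parties.

The closest work is by Rahmani, Yassaee and Aref [19]. For independent samples with unit sub-Gaussian parameter, their interactive protocol estimates the cross-covariance to spectral error $\gamma$ with $\tilde O(m_xm_y/\gamma^2)$ bits. Theorem 1 makes no distributional assumption and replaces the two dimensions by two traces. Unlike theirs, our output stays split between the sites.

We borrow three tools: one-bit Gaussian measurements [16, 20], the online PCA algorithm of Boutsidis et al. [21], and snapshots [5, 13]. Our window lower bound passes from entropy to covariance, in the spirit of [11, 22]. To our knowledge, the staircase estimator of Section 4.1, its one-pass implementation and the trade-off of Theorem 4 are new.

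## 3 PRELIMINARIES

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. $X_I$ consists of the columns of $X$ indexed by $I$. The letter $G$ denotes a matrix of independent standard Gaussians, and $\kappa=\sqrt{\pi/2}$. Throughout, $0<\varepsilon,\delta\le1/2$.

### 3.2 Problem Setup

Alice holds $X$, with $m_x$ rows, and Bob holds $Y$, with $m_y$ rows.

**Definition 3.1.** Matrices $A\in\mathbb R^{m_x\times\ell}$ and $B\in\mathbb R^{m_y\times\ell}$ form an *$\varepsilon$-correlation sketch* [2] of $(X,Y)$ if
$$\|XY^T-AB^T\|\le\varepsilon\|X\|_F\|Y\|_F .$$
The sketch is *split* if Alice outputs $A$ and Bob outputs $B$.

A split sketch can be used where it lies. To evaluate $u^TAB^Tv$, for example, the sites need only compare two vectors of length $\ell$.

In the **one-shot problem**, each site has its whole matrix. In the **window problem**, Alice receives $x_t$ and Bob receives $y_t$ at step $t$. As in [1], we assume $\|x_t\|^2,\|y_t\|^2\in[1,R]$. At a time $t\ge N$, the window $W$ consists of the last $N$ steps, and the sites must be able to output a split sketch of $(X_W,Y_W)$.

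The sites share free random coins, and the input is fixed before the coins are drawn. The coins and the bits already sent determine who speaks next and when the exchange of a step ends. Silence and timing therefore carry no hidden information. Memory is the state kept between steps.

### 3.3 One-Bit Codes

Let $f\in\mathbb R^k$ with $\|f\|\le1$, and let $(g,g_0)$ be a shared standard Gaussian vector in $\mathbb R^{k+1}$. The sender transmits one bit $\beta$, and the receiver decodes it as $\hat f$:
$$\beta=\operatorname{sign}\Big(\langle g,f\rangle+g_0\sqrt{1-\|f\|^2}\Big),\qquad \hat f=\kappa\beta g. \tag{1}$$

Call a random matrix $\Xi$ *$\nu$-dominated* if $\mathbb E\,\Phi(\Xi)\le\mathbb E\,\Phi(\nu G)$ for every nonnegative convex function $\Phi$.

**Lemma 1.** *If the columns of $F$ have norm at most 1 and are encoded independently by (1), then $\hat F-F$ is $2\kappa$-dominated.*

## 4 APPROXIMATE MATRIX MULTIPLICATION AT TWO SITES

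### 4.1 The One-Shot Protocol

#### 4.1.1 Algorithm Description

**Main Idea.** Normalize both matrices to unit Frobenius norm. Each site describes its matrix in a private basis of $k=O(1/\varepsilon)$ directions. Sending the exact coefficients of $1/\varepsilon^2$ sampled columns would cost $1/\varepsilon^3$ numbers. With only $O(1/\varepsilon^2)$ bits, a site can send its coefficients with Gaussian-like noise of size $\varepsilon$ per entry.

Each site then has an estimate of the product, and neither estimate need be accurate: the error can be $\varepsilon\sqrt k$. However, the two estimates fail in different places. In the two eigenbases, entry $(i,j)$ has noise variance about $\varepsilon^2\lambda_j(YY^T)$ at Bob and $\varepsilon^2\lambda_i(XX^T)$ at Alice. We use Bob's entry when $i\lesssim j$ and Alice's otherwise. Column $j$ of Bob's part then has only $O(j)$ noisy entries, and $\sum_j2^j\lambda_{2^j}$ is at most twice the trace. This brings the error down to $O(\varepsilon)$.

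**The Staircase Estimator.** Let $k=2^L-1$ and suppose
$$X=PF+U,\qquad Y=QH+V,$$
where $F$ and $H$ have $k$ rows and $\|P\|,\|Q\|\le1$. Sort the eigenvectors of $FF^T$ by decreasing eigenvalue. For $0\le j<L$, let $\Pi_j$ project onto the eigenvectors numbered $2^j,\dots,2^{j+1}-1$. Define $\Psi_j$ from $HH^T$ in the same way. Symbols such as $\Pi_{\le j}$ denote sums of these projectors. Put
$$T(K)=\sum_{i\le j}\Pi_iK\Psi_j,\qquad \bar T(K)=K-T(K).$$

Given noisy copies $\hat F$ and $\hat H$ and a set $I$ of columns, define
$$K_a=F_I\hat H_I^T,\quad J_a=U_I\hat H_I^T,\qquad K_b=\hat F_IH_I^T,\quad J_b=\hat F_IV_I^T. \tag{2}$$
Alice can compute the first two matrices and Bob the last two. The estimator is
$$M=P\big(T(K_b)+\bar T(K_a)\big)Q^T+PJ_b+J_aQ^T. \tag{3}$$

**Algorithm 1: One-shot protocol** (Alice's side; Bob's is symmetric)

1. Let $\rho=\lceil\ln(4/\delta)\rceil$ and $\nu_0=\varepsilon/(96\kappa\sqrt\rho)$. Let $k=2^L-1$ be the least such integer with $k\ge6/\varepsilon$.
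2. Scale $X$ to unit Frobenius norm. Let $P$ hold its top $k$ left singular vectors, padded with zero columns if necessary. Set $F=P^TX$ and $U=X-PF$.
3. For each row $\phi_i$ of $F$, let $n_i=\max(1,\lceil\|\phi_i\|^2/\nu_0^2\rceil)$. Send $n_i$ in unary, followed by $n_i$ independent codes (1) of $\phi_i/(\nu_0\sqrt{n_i})$.
4. Bob takes row $i$ of $\hat F$ to be $\nu_0\sqrt{n_i}$ times the average of these $n_i$ decoded vectors. Alice obtains $\hat H$ likewise.
5. With $I$ the set of all columns, Alice outputs $A=[\,P,\ P\bar T(K_a)+J_a\,]$ and Bob outputs $B=[\,QT(K_b)^T+J_b^T,\ Q\,]$. Each multiplies the output by the Frobenius norm of their original matrix.

Here $FF^T$ and $HH^T$ are diagonal. So the $\Pi_j$ and $\Psi_j$ are coordinate projectors, and both sites know $T$.

#### 4.1.2 Approximation Error and Complexity Analysis

Both protocols rest on the following lemma.

**Lemma 2.** *Fix $P,Q,F,H,U,V$ and $I$. Suppose that $F,H,U,V$ have squared Frobenius norm at most $w$, that $\|U\|^2,\|V\|^2\le3w/k$, and that $\hat F-F$ and $\hat H-H$ are $\nu$-dominated. For every $\rho\ge1$, with probability at least $1-4e^{-\rho}$,*
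$$\|M-X_IY_I^T\|\le24\nu\sqrt{w\rho}+3w/k .$$

**Theorem 1.** *For any nonzero real matrices $X$ and $Y$ with equally many columns, Algorithm 1 outputs a split $\varepsilon$-correlation sketch with $O(1/\varepsilon)$ columns, with probability at least $1-\delta$. The sites send one message each, simultaneously, of $O(\varepsilon^{-2}\log\frac1\delta)$ bits.*

**Remark 1.** Given public bounds $s_x\ge\|X\|_F^2$ and $s_y\ge\|Y\|_F^2$, spectral error $\gamma$ costs $O(1+s_xs_y/\gamma^2)$ bits at constant success probability. Each site may also whiten its matrix first, replacing $X$ by $(XX^T+\mu I)^{-1/2}X$. The product is then the matrix of regularized canonical correlation analysis, and $s_x,s_y$ become bounds on the two effective dimensions.

### 4.2 The Sliding-Window Protocol

#### 4.2.1 Algorithm Description

**Main Idea.** Algorithm 1 needs the singular vectors before anything is sent, and it needs all the data afterwards. A streaming site has neither. We therefore let each site grow a basis online and send one code bit per sampled column. The staircase is applied only at query time, when each site knows its own spectrum. Snapshots of the four matrices (2) handle expiry.

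Let $k=2^L-1$ be the least such integer with $k\ge300/\varepsilon$, and set
$$\rho=\lceil\ln(60/\delta)\rceil,\qquad n=k^2\rho,\qquad q=\lfloor N/(Rn)\rfloor .$$
We may assume $N\ge Rn$. Otherwise, repeat every column $\lceil Rn/N\rceil$ times, lengthen the window by the same factor, and divide $A$ by that factor.

**Sampling.** There are independent levels $j=0,\dots,\lceil\log_2R\rceil$. Level $j$ cuts time into groups of $2^jq$ steps, and the shared coins select one uniformly random *candidate* step in each group. Alice accepts a candidate with probability $\|x_t\|/\sqrt R$. Bob accepts it independently with probability $\|y_t\|/\sqrt R$.

If both accept, the unit vectors $(\bar x_t,\bar y_t)=(x_t/\|x_t\|,\ y_t/\|y_t\|)$ become a *sample* of weight $\omega_j=2^jqR$. Step $t$ is thus sampled with probability $\|x_t\|\|y_t\|/\omega_j$, although neither site learns the other's norm.

The samples of a level are cut into *blocks* of $n$. A level keeps its current block and the last three full blocks. For each block, Alice keeps a dictionary and two trackers, and so does Bob.

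**Dictionary.** Alice keeps $P\in\mathbb R^{m_x\times k}$, the Gram matrix $FF^T$, and a positive semidefinite matrix $C$ of rank at most $k$ in factored form. All three start at zero. She processes a sample as follows.

1. Set $f_t=P^T\bar x_t$ and $u_t=\bar x_t-Pf_t$. Add $f_tf_t^T$ to $FF^T$ and $u_tu_t^T$ to $C$.
2. If $C$ has rank $k+1$, subtract its least nonzero eigenvalue from all its nonzero eigenvalues.
3. If the top eigenvalue $\lambda$ of $C$ exceeds $n/k$, write its unit eigenvector $p$ into the next zero column of $P$ and subtract $\lambda pp^T$ from $C$.

Bob obtains $Q$, $h_t$ and $v_t$ in the same way.

**Trackers.** A tracker with threshold $\theta$ holds a matrix $D$, initially zero, and receives rank-one terms. It adds each term to $D$. Then, while $\|D\|>\theta$, it removes the top singular component of $D$ and saves it as a *snapshot* with the current time.

Bob tracks the terms $\hat f_th_t^T$ with $\theta=n/(k\sqrt L)$, saving at most $16kL$ snapshots. He tracks the terms $\hat f_tv_t^T$ with $\theta=n/k$, saving at most $16k$. Alice tracks $f_t\hat h_t^T$ and $u_t\hat h_t^T$ with the corresponding parameters.

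**Algorithm 2: Update at a candidate step of one level**

1. Each site sends its acceptance bit.
2. At the same time, Alice sends the code (1) of $f_t=P^T\bar x_t$ and Bob sends the code of $h_t=Q^T\bar y_t$. They use the dictionaries of the current block and fresh Gaussian vectors.
3. If both accepted, each site updates its dictionary and its two trackers.
4. If the block is full, open a new one. If there are now four full blocks, discard the oldest and remember the time of its last sample.

**Query Algorithm.** Both sites select the lowest level $j$ at which no discarded sample lies in $W$. If there is none, they output zero. For each stored block of that level, they approximate the four matrices (2) by summing the snapshots with times in $W$. The estimate is $\omega_j$ times the sum of (3) over these blocks.

No communication is needed, because (3) can be written as
$$M=\sum_{i<L}(P\Pi_i)\big(K_b\Psi_{\ge i}Q^T+J_b\big)+\sum_{i<L}\big(P\Pi_{>i}K_a+J_a\big)(\Psi_iQ^T). \tag{4}$$
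Alice knows every left factor and Bob knows every right factor. Concatenating the factors gives $A$ and $B$.

#### 4.2.2 Approximation Error Analysis

The next two lemmas describe one block, full or not, conditioned on its samples.

**Lemma 3.** *The dictionary never runs out of columns. At all times $\|P\|\le1$, every sample so far satisfies $\bar x_t=Pf_t+u_t$, and $\|\sum_tu_tu_t^T\|\le3n/k$.*

**Lemma 4.** *With probability at least $1-2e^{-n}$, a given tracker does not exceed its snapshot limit. In that case, for every time interval, the sum of its snapshots is within $2\theta$ of the sum of its terms in spectral norm.*

**Theorem 2.** *Fix a stream with squared column norms in $[1,R]$. At any given time $t\ge N$, with probability at least $1-\delta$, the protocol outputs a split $\varepsilon$-correlation sketch of $(X_W,Y_W)$ with $O(\varepsilon^{-1}\log\frac1\varepsilon)$ columns. It always exchanges*
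$$O\big(R\,\varepsilon^{-2}\log\tfrac1\delta\big)$$
*bits in any $N$ consecutive steps. Alice stores*
$$O\big((m_x/\varepsilon+\varepsilon^{-2}\log\tfrac1\varepsilon)\log2R\big)$$
*words, and Bob stores the same with $m_y$ in place of $m_x$. Words of $O(\log((m_x+m_y)NR/\varepsilon)+\log\log\frac4\delta)$ bits suffice.*

#### 4.2.3 Complexity Analysis

**Communication.** Any $N$ consecutive steps meet at most $N/(2^jq)+2$ groups of level $j$, and $N/q\le2Rn$. So they contain $O(Rn)$ candidates over all levels. Each candidate costs two bits per site.

**Space Complexity.** In one block, Alice's dictionary and tracker matrices take $O(m_xk+k^2)$ words. Her snapshots take $O(k(m_x+k)+k^2L)$ words. There are at most four blocks per level and $O(\log2R)$ levels.

**Remark 2.** The matrix (3) has rank at most $2k$. A third party who wants both factors can be sent $O((m_x+m_y)/\varepsilon+\varepsilon^{-2})$ words, and can then form a sketch with $O(1/\varepsilon)$ columns.

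## 5 LOWER BOUNDS

With $O(1/\varepsilon^2)$ columns, a shared random projection gives a split sketch without communication. Any substantially smaller sketch costs as much as Algorithm 1.

**Theorem 3.** *Let $n=\lfloor1/(4\varepsilon^2)\rfloor$ and $m_x\ge n$. Suppose a one-shot protocol outputs, for every input with $n$ columns, a split $\varepsilon$-correlation sketch with at most $n/4$ columns, with probability at least $2/3$. Then it exchanges at least $n/7-1$ bits in the worst case.*

For windows we allow a weaker form of output. A referee may read both memories at query time and return any matrix.

**Theorem 4.** *There is a constant $c>0$ such that the following holds for $\varepsilon\le1/120$ and $N\ge R/\varepsilon^2$. Suppose a protocol approximates $X_WY_W^T$ within $\varepsilon\|X_W\|_F\|Y_W\|_F$ with probability at least $2/3$, for every admissible stream and every fixed time $t\ge N$. Suppose Alice stores at most $S_A$ bits, and Alice and Bob send at most $C_A$ and $C_B$ bits in any $N$ consecutive steps. Then*
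$$C_B+\frac{C_A+R\,S_A}{m_x}\ \ge\ \frac{cR}{\varepsilon^2}.$$
*The same holds with the roles of the sites exchanged.*

Suppose $S_A\le cm_x/(2\varepsilon^2)$. Then $C_A+C_B=\Omega(R/\varepsilon^2)$. So whenever the memory of Theorem 2 is below this threshold, its communication for constant $\delta$ is optimal up to a constant. Moreover, if Bob is silent, then $C_A=\Omega(m_xR/\varepsilon^2)$. Two-way communication is what removes the dimension.

**Remark 3.** The memory threshold is right up to the word size and a factor $\log2R$. With $O(m_x\varepsilon^{-2}\log2R)$ words, and likewise for Bob, coordinated sampling [9] serves a referee with no communication at all.

To see this, take $n=O(\varepsilon^{-2})$ and shared uniform numbers $r_t\in[0,1]$. For each scale $s_x=2^jN$, Alice keeps the $O(n)$ latest columns with $r_t\le n\|x_t\|^2/s_x$, and Bob does likewise. Exponential histograms [12] identify scales $s_x,s_y$ within a constant factor of $\|X_W\|_F^2,\|Y_W\|_F^2$. With large constant probability, all qualifying columns of $W$ at those scales are still stored. Weighting the common columns by their inverse sampling probabilities gives expected squared Frobenius error at most $(s_x\|Y_W\|_F^2+s_y\|X_W\|_F^2)/n$.

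## 6 CONCLUSION

With shared coins, two sites can build a COD-quality sketch of a matrix product for the communication cost of one inner product. They can also maintain it over a sliding window. For $N\ge R/\varepsilon^2$, the window cost is $\Theta(R/\varepsilon^2)$ bits per $N$ steps at every memory budget between that of Theorem 2 and a small constant times $m_x/\varepsilon^2$ bits.

We leave open the optimal cost for shorter windows and for more than two sites. It is also open whether the factor $\log\frac1\varepsilon$ in the width of the window sketch can be removed without communication at query time.

## A AUXILIARY LEMMAS

We use four standard facts.

- **(F1)** [23, Prop. 10.1] For fixed matrices $S$ and $Z$, $\ \mathbb E\|SGZ\|\le\|S\|_F\|Z\|+\|S\|\|Z\|_F$.
- **(F2)** [24] If $\varphi$ is $\sigma$-Lipschitz in the Frobenius norm, then $\operatorname{Var}\varphi(G)\le\sigma^2$ and $\mathbb Ee^{s(\varphi(G)-\mathbb E\varphi(G))}\le e^{s^2\sigma^2/2}$.
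- **(F3)** [24] A chi-square variable with $d$ degrees of freedom exceeds $5d$ with probability at most $e^{-d}$.
- **(F4)** [25] Take independent centered vectors in a Hilbert space, each of norm at most $b$, with total second moment at most $\sigma^2$. Their sum has norm at least $r$ with probability at most $2\exp\big(-r^2/(2\sigma^2+2br/3)\big)$.

### A.1 Proof of Lemma 1

For a unit vector $e$ and a standard Gaussian vector $\tilde g$, we have $\mathbb E[\operatorname{sign}(\langle\tilde g,e\rangle)\,\tilde g]=e/\kappa$. Taking $e=(f,\sqrt{1-\|f\|^2})$ shows that $\mathbb E\hat f=f$.

Let $\hat F'$ be an independent copy of $\hat F$, and let $E$ be an independent diagonal matrix of uniform signs. The columns of $\hat F-\hat F'$ are independent and symmetric. By Jensen's inequality and convexity,
$$\mathbb E\,\Phi(\hat F-F)\le\mathbb E\,\Phi\big((\hat F-\hat F')E\big)\le\mathbb E\,\Phi(2\hat FE).$$
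Each column of $\hat FE$ is $\kappa g$ times a uniform sign independent of $g$. Hence $\hat FE$ has the distribution of $\kappa G$. ∎

### A.2 Proof of Lemma 2

Put $\Xi=\hat F-F$ and $\Xi'=\hat H-H$. Expanding $X_IY_I^T$ and using $T(K)+\bar T(K)=K$ gives
$$M-X_IY_I^T=P\,T(\Xi_IH_I^T)Q^T+P\,\bar T(F_I\Xi_I'^T)Q^T+P\,\Xi_IV_I^T+U_I\Xi_I'^TQ^T-U_IV_I^T .$$
The last term has norm at most $3w/k$. Since $\|P\|,\|Q\|\le1$, it suffices to bound four seminorms of the noise:
$$\|T(\Xi_IH_I^T)\|,\qquad\|\bar T(F_I\Xi_I'^T)\|,\qquad\|\Xi_IV_I^T\|,\qquad\|U_I\Xi_I'^T\|.$$
Each is $\sqrt w$-Lipschitz, because $T$ and $\bar T$ do not increase the Frobenius norm. We show that each has expectation at most $4\sqrt w$ when the noise is $G$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $HH^T$. Write
$$T(G_IH_I^T)=\sum_jZ_j,\qquad Z_j=\Pi_{\le j}G_IH_I^T\Psi_j .$$
For $i\ne j$ we have $Z_iZ_j^T=0$, so $\|\sum_jZ_j\|^2\le\sum_j\|Z_j\|^2$.

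The projector $\Pi_{\le j}$ has rank less than $2^{j+1}$. The matrix $H_I^T\Psi_j$ has rank at most $2^j$. Its squared norm is at most $\lambda_{2^j}$, since $H_IH_I^T\preceq HH^T$. By (F1) and (F2),
$$\mathbb E\|Z_j\|^2\le\big((1+\sqrt2)^2\,2^j+1\big)\lambda_{2^j}\le7\cdot2^j\lambda_{2^j}.$$
The $\lambda_i$ are nonincreasing, so $\sum_j2^j\lambda_{2^j}\le2\sum_i\lambda_i\le2w$. The first seminorm therefore has expectation at most $\sqrt{14w}$.

For the second, write $\bar T(F_IG_I^T)=\sum_i\Pi_iF_IG_I^T\Psi_{<i}$ and apply the same argument to the transpose. For the third, (F1) gives $\mathbb E\|G_IV_I^T\|\le\sqrt k\,\|V\|+\|V\|_F\le3\sqrt w$. The fourth is symmetric.

Let $\varphi$ be any of the four seminorms, evaluated at its noise matrix. For $s>0$, the function $e^{s\varphi/\nu}$ is convex. Domination and (F2) give
$$\mathbb Ee^{s\varphi/\nu}\le e^{4s\sqrt w+s^2w/2}.$$
By Markov's inequality, $\varphi\le\nu\sqrt w(4+\sqrt{2\rho})\le6\nu\sqrt{w\rho}$ except with probability $e^{-\rho}$. A union bound over the four seminorms finishes the proof. ∎

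### A.3 Proof of Lemma 3

By induction, the nonzero columns of $P$ are orthonormal and orthogonal to the range of $C$. The vector $f_t$ vanishes on the columns that are filled later, so $\bar x_t=Pf_t+u_t$ remains true.

We also have $\|C\|\le n/k$ after every sample. Indeed, by interlacing, adding $u_tu_t^T$ can push only one eigenvalue above $n/k$, and step 3 removes it. Each removed eigenvalue lies in $(n/k,\,n/k+1]$.

Let $\Delta\succeq0$ be the sum of the matrices subtracted in step 2. Then
$$\sum_tu_tu_t^T=C+\sum_p\lambda_p\,pp^T+\Delta. \tag{5}$$
The left side has trace at most $n$, so fewer than $k$ vectors $p$ are ever removed. Every summand of $\Delta$ is a multiple of a projector of rank $k+1$, so $\|\Delta\|\le n/(k+1)$. The first two terms of (5) have orthogonal ranges, so their sum has norm at most $n/k+1$. The total is at most $2n/k+1\le3n/k$. ∎

### A.4 Proof of Lemma 4

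Over any interval, the terms and the snapshots differ by the change in $D$. This has norm at most $2\theta$.

To count the snapshots, consider one of Bob's trackers. Its terms are $\hat f_tz_t^T$ with $\|z_t\|\le1$. Adding a term increases $\|D\|_F^2$ by
$$2\hat f_t^TDz_t+\|\hat f_t\|^2\|z_t\|^2\ \le\ 2\kappa\theta|\gamma_t|+\kappa^2\|g_t\|^2 .$$
Here $\gamma_t$ is the component of $g_t$ along $Dz_t$, or along any fixed unit vector if $Dz_t=0$. That direction does not depend on $g_t$, so the $\gamma_t$ are independent standard Gaussians.

By (F3), with probability at least $1-2e^{-n}$ we have $\sum_t\gamma_t^2\le5n$ and $\sum_t\|g_t\|^2\le5nk$. Using $2|\gamma|\le1+\gamma^2$, the total increase is at most $6\kappa\theta n+5\kappa^2nk$. Each snapshot lowers $\|D\|_F^2$ by more than $\theta^2$. So the number of snapshots is at most
$$8n/\theta+8nk/\theta^2 .$$
As $n\ge k^2$, this is at most $16k$ for $\theta=n/k$ and at most $16kL$ for $\theta=n/(k\sqrt L)$. Alice's trackers are the same up to transposition. ∎

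## B PROOF OF THEOREM 1

Apply Lemma 1 to all $\sum_in_i$ encoded vectors. The error $\hat F-F$ is a linear function of their errors. If those errors are replaced by independent vectors $2\kappa g$, then row $i$ becomes
$$\frac{\nu_0\sqrt{n_i}}{n_i}\sum_{r=1}^{n_i}2\kappa g_r ,$$
which is $2\kappa\nu_0$ times a standard Gaussian vector. A convex function of a linear map is convex, so $\hat F-F$ is $2\kappa\nu_0$-dominated. The same holds for $\hat H-H$.

Truncating the singular value decompositions gives $\|U\|^2,\|V\|^2\le1/(k+1)$. Before the final rescaling, $AB^T=M$. Lemma 2 with $w=1$ bounds the error by
$$48\kappa\nu_0\sqrt\rho+3/k\le\varepsilon$$
with probability at least $1-\delta$. The factors have $2k$ columns. Each site sends $O(\sum_in_i)=O(\nu_0^{-2}+k)$ bits. ∎

## C PROOF OF THEOREM 2

The communication and space bounds were shown in Section 4.2.3. By (4), the factors have at most $8kL$ columns. It remains to bound the error and the word size.

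Fix the query time and put $\tau=\sum_{t\in W}\|x_t\|\|y_t\|$. Then $N\le\tau\le NR$, and $\tau\le\|X_W\|_F\|Y_W\|_F$ by Cauchy–Schwarz.

**The selected level.** The number of level-$j$ samples in $W$ is a sum of independent indicators, one per group, with mean $\mu_j=\tau/\omega_j$. Since $n\le N/(qR)\le2n$, we have $\mu_0\ge n$, and the top level has mean at most $2n$. Let $j^*$ be the first level with $\mu_{j^*}\le2n$. Then $\mu_{j^*}\ge n$.

By Chernoff's bound, level $j^*$ has at most $3n$ samples in $W$ except with probability $e^{-n/6}$. In that case all of them are in stored blocks.

A level $j\le j^*-3$ has $\mu_j>2^{j^*-j}n\ge8n$. It has more than $4n$ samples in $W$ except with probability $e^{-\mu_j/8}$, and then it cannot be selected. These probabilities sum to at most $2e^{-n}$.

Hence, except with probability $3e^{-\rho}$, the selected level lies in $\{j^*-2,j^*-1,j^*\}$. At each of these levels, $n\le\mu_j\le8n$, and so $\omega_j\le\tau/n$.

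**Sampling error.** At level $j$, let $M_j$ be the sum of $\bar x_t\bar y_t^T$ over the samples in $W$. The sampling probabilities give $\mathbb EM_j=X_WY_W^T/\omega_j$. The groups contribute independent summands. After centering, these have Frobenius norm at most 2 and total second moment at most $\mu_j\le8n$. By (F4) and $\rho\le n$,
$$\|M_j-X_WY_W^T/\omega_j\|_F\le6\sqrt{n\rho}=6n/k \tag{6}$$
holds at all three levels, except with probability $6e^{-\rho}$.

**Block errors.** Condition on all candidate and acceptance choices. This fixes the selected level, its blocks, the dictionaries, the projectors, and the set $I$ of window samples in each block. The Gaussian vectors of the codes remain independent.

By Lemmas 1 and 3, Lemma 2 applies to each block with $w=n$ and $\nu=2\kappa$. With the exact matrices (2), the error in one block is at most $(48\kappa+3)n/k$, except with probability $4e^{-\rho}$.

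Now replace the matrices (2) by their snapshot sums. Both $T(D)$ and $\bar T(D)$ are sums of $L$ matrices of norm at most $\|D\|$ with mutually orthogonal ranges. So each has norm at most $\sqrt L\|D\|$. By Lemma 4, each of the four trackers adds at most $2n/k$ to the error. The error per block is thus at most $(48\kappa+11)n/k\le72n/k$.

Adding (6) and the errors of at most four blocks, we get
$$\|X_WY_W^T-AB^T\|\le\frac\tau n\cdot\frac{294\,n}{k}\le\varepsilon\|X_W\|_F\|Y_W\|_F .$$
The failure probability is at most $(3+6+16)e^{-\rho}+32e^{-n}\le\delta$.

**Word size.** Times are stored as ages, capped at the window length. After each sample, round every stored real number to a multiple of $\eta$, a sufficiently small inverse polynomial in $m_x+m_y$ and $n$. On the event used in Lemma 4, all these numbers have polynomial magnitude. We treat an overflow as part of that failure event.

Two conventions keep the orthogonality relations exact. The columns of $P$ are defined as the Gram–Schmidt orthonormalization of the stored vectors. The matrix $C$ is compressed to their orthogonal complement whenever it is loaded. A new vector $p$ is exactly orthogonal to the earlier columns before it is rounded. So rounding and these conventions move $p$ and $C$ by only $\eta$ times a polynomial.

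Over a whole block, the identity (5), the tracker sums and the Gram matrices therefore acquire errors of trace norm less than 1. The dictionary still needs at most $k$ columns, since $n>k$. In Lemma 2, a Gram error of trace norm 1 does not suffice by itself to control every block, so we take $\eta$ small enough that this error is below $1/k$. Then $\sum_j2^j\lambda_{2^j}$ changes by $O(1)$. Every bound above changes by at most a constant factor, which is absorbed by enlarging the constants in $k$ and in the snapshot limits. ∎

## D PROOF OF THEOREM 3

Let $X$ be $I_n$ padded with zero rows. Let $Y$ have a uniformly random first row $s\in\{\pm1\}^n$ and zeros elsewhere. The first column of $XY^T$ is $s$, padded with zeros, and the allowed error is $\varepsilon n\le\sqrt n/2$.

Fix all coins so that the protocol succeeds for at least $2/3$ of the vectors $s$. Since $X$ is fixed, $A$ depends only on the transcript. If $\Pi$ projects onto the column span of $A$, success implies $\|\Pi s\|^2\ge3n/4$.

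For a fixed projector $\Pi$ of rank at most $n/4$ and a standard Gaussian vector $g$,
$$\mathbb E_se^{\|\Pi s\|^2/4}=\mathbb E_g\mathbb E_se^{\langle\Pi g,s\rangle/\sqrt2}\le\mathbb E_ge^{\|\Pi g\|^2/4}\le2^{n/8}.$$
So one transcript serves at most a fraction $2^{n/8}e^{-3n/16}\le e^{-n/10}$ of the vectors $s$. A protocol that exchanges at most $C$ bits has at most $2^C$ transcripts. Hence $2^Ce^{-n/10}\ge2/3$, which gives $C\ge n/7-1$. ∎

## E PROOF OF THEOREM 4

Write $m=m_x$, $n=\lfloor(120\varepsilon)^{-2}\rfloor$ and $q=\lfloor N/(nR)\rfloor\ge1$.

**Amplification.** Run a constant number of independent copies of the protocol. The referee returns an output that lies within twice the allowed error of more than half of the outputs. The allowed error is known to the referee on the streams below. This triples the error, multiplies $S_A$, $C_A$ and $C_B$ by a constant, and lowers the failure probability to $10^{-5}$. From now on we consider the amplified protocol.

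**The input.** A *segment* is specified by independent uniform signs $\Gamma\in\{\pm1\}^{m\times n}$ and $s\in\{\pm1\}^n$. For $i=1,\dots,n$, it presents the pair
$$\big(\sqrt{R/m}\;\Gamma e_i,\ \ \sqrt R\,s_i\,e_1\big)$$
$q$ times. Its length is $nq\le N/R$.

Feed the protocol $\lfloor R\rfloor$ independent segments. They fit in $N$ steps. So there is a segment in which the expected numbers $a$ and $b$ of bits sent by Alice and Bob satisfy
$$b+a/m\le(C_B+C_A/m)/\lfloor R\rfloor .$$
It suffices to prove that
$$b+(a+S_A)/m>0.04\,n. \tag{7}$$

Stop the stream after this segment. Continue with copies of $(e_1,e_1)$ until the window starts at the first step of the segment. This does not change what the sites did during the segment.

The window product is now a known matrix plus $(qR/\sqrt m)\,\Gamma s\,e_1^T$. Also $\|X_W\|_F\|Y_W\|_F\le2N\le4nqR$. So with probability at least $1-10^{-5}$, the output determines $v=\Gamma s/\sqrt{mn}$ within $12\varepsilon\sqrt n\le0.1$.

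**An estimator with small mean squared error.** Each coordinate of $\Gamma s$ is a sum of $n$ independent signs, so $\mathbb E\|v\|^4\le3$. Let $\tilde v$ be the estimate if its norm is at most 20, and zero otherwise. We separate three cases: a correct estimate that is kept, a correct estimate that is replaced by zero, and a failure. They give
$$\mathbb E\|v-\tilde v\|^2\le0.01+\frac{3}{19.9^2}+\Big(2\sqrt{3\cdot10^{-5}}+800\cdot10^{-5}\Big)<0.04. \tag{8}$$

**What the estimator knows.** Let $Z$ consist of all coins and all earlier segments. Let $\Theta$ be the transcript of the chosen segment, and let $\Sigma$ be Alice's memory at its end. Put $\mathcal F=(Z,\Theta,\Sigma)$. The rest of the stream is fixed, so $\tilde v$ is a function of $\mathcal F$ and $s$.

Given $Z$, each transcript corresponds to a product set of pairs $(\Gamma,s)$. Moreover, $\Sigma$ is a function of $(Z,\Theta,\Gamma)$. Hence $\Gamma$ and $s$ are independent given $\mathcal F$.

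Let $\mathrm H$ denote entropy in bits. Given $(Z,\Gamma)$, Bob's bits form a prefix-free encoding of $\Theta$, so $\mathrm H(\Theta\mid Z,\Gamma)\le b$. Likewise $\mathrm H(\Theta\mid Z,s)\le a$. With $\gamma_1,\dots,\gamma_m$ the rows of $\Gamma$, it follows that
$$\mathrm H(s\mid\mathcal F)\ge n-b,\qquad\sum_i\mathrm H(\gamma_i\mid\mathcal F)\ge\mathrm H(\Gamma\mid\mathcal F)\ge mn-a-S_A. \tag{9}$$

**From entropy to variance.** Let $z$ be a random vector in $\{\pm1\}^n$ with covariance $K$ and entropy $(1-d)n$. Add independent noise uniform on $(-1,1)^n$. The sum has differential entropy $(2-d)n$ and covariance $K+I/3$. Gaussians maximize entropy for a given covariance, so
$$\det(K+I/3)^{1/n}\ge\frac{8}{\pi e}\,2^{-2d}.$$

Take two such vectors, with parameters $(K,d)$ and $(K',d')$. Positive definite matrices satisfy $\operatorname{tr}(EE')\ge n(\det E\det E')^{1/n}$ by the arithmetic–geometric mean inequality. Apply this to $K+I/3$ and $K'+I/3$, and use $\operatorname{tr}K,\operatorname{tr}K'\le n$. We obtain
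$$\frac1n\operatorname{tr}(KK')\ge\Big(\frac8{\pi e}\Big)^2\,2^{-2(d+d')}-\frac79. \tag{10}$$

Let $K_i$ and $K'$ be the covariances of $\gamma_i$ and $s$ given $\mathcal F$. By conditional independence, the variance of $\langle\gamma_i,s\rangle$ given $(\mathcal F,s)$ is $s^TK_is$. Its mean given $\mathcal F$ is at least $\operatorname{tr}(K_iK')$. No estimator beats the conditional mean, so
$$\mathbb E\|v-\tilde v\|^2\ge\frac1{mn}\sum_i\mathbb E\operatorname{tr}(K_iK').$$

Suppose (7) fails. By (9), the average of $d+d'$ over $i$ and $\mathcal F$ is at most $0.04$. Then (10) and Jensen's inequality give
$$\mathbb E\|v-\tilde v\|^2\ge\Big(\frac8{\pi e}\Big)^2\,2^{-0.08}-\frac79>0.05,$$
which contradicts (8). Thus (7) holds, and the theorem follows because $n\lfloor R\rfloor=\Omega(R/\varepsilon^2)$. ∎
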